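\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.2in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde O}
\def\bA{\boldsymbol A}\def\bB{\boldsymbol B}\def\bE{\boldsymbol E}
\def\bF{\boldsymbol F}\def\bG{\boldsymbol G}\def\bH{\boldsymbol H}
\def\bI{\boldsymbol I}\def\bP{\boldsymbol P}\def\bQ{\boldsymbol Q}
\def\bS{\boldsymbol S}\def\bZ{\boldsymbol Z}\def\bSigma{\boldsymbol\Sigma}
\def\cA{\mathcal A}\def\cE{\mathcal E}\def\cL{\mathcal L}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{\mathsf{KL}}
\DeclareMathOperator{\cond}{cond}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{rem}{Remark}

\title{Subspace Sampling in an Unknown Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

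\begin{document}
\maketitle

\begin{abstract}
Guarantees for preconditioned and subspace Langevin methods start from a metric in which the target is already well conditioned. We determine the cost of not knowing that metric. Suppose that a distribution on $\R^d$, not necessarily log-concave, is log-smooth and satisfies a log-Sobolev inequality in an unknown metric, with relative condition number $\kappa$. We show that $\tO(\kappa^2d^2)$ values and directional derivatives of the potential yield a high-accuracy sample. With $\tO(\kappa^4d^2)$ such queries one learns the Fisher preconditioner, after which each sample costs $\tO(\kappa^2d)$. These bounds do not depend on the condition number of the metric, even logarithmically. We also prove that a single sample from an unknown centered Gaussian requires $\Omega(d^2)$ queries. For bounded $\kappa$, the complexity of sampling in an unknown metric is therefore $\widetilde\Theta(d^2)$.
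\end{abstract}

\section{Introduction}

Many targets $\pi\propto e^{-V}$ are hard to sample only because they are written in the wrong coordinates, and a linear preconditioner removes the difficulty. Maunu and Yao \cite{MY} quantify this for preconditioned Langevin Monte Carlo and for its low-rank variant, Subspace Langevin Monte Carlo (SLMC). They count directional derivatives of $V$, and their bounds involve the condition number of $V$ relative to the preconditioner.

Those bounds assume that $V$ is convex and that the preconditioner is good from the first iteration on. In applications it has to be learned. The experiments in \cite{MY} build it from average Hessians or from outer products of gradients, also for a target that is not log-concave. Guarantees for learned preconditioners and for targets that only satisfy a functional inequality are left open there.

Learning a preconditioner is circular: its estimate requires samples, and samples are expensive until the estimate is good. For log-concave targets, annealing breaks the circle. Without convexity, annealing can create barriers that the target does not have, and the Hessian at any one point can be indefinite or zero. We ask whether it is nevertheless enough that a good metric \emph{exists}. We show that it is, and we identify the price. Our contributions are the following.
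\begin{enumerate}
\item We give an algorithm that samples from any target that is well conditioned in an unknown metric, in the sense of smoothness and a log-Sobolev inequality, using $\tO(d^2)$ values and directional derivatives. The count is polylogarithmic in the accuracy and independent of how ill conditioned the metric is.
\item Within the same order of cost, the algorithm learns the Fisher matrix $\E_\pi\nabla^2V$ to a constant factor. Thus $n$ independent samples cost $\tO(d^2+nd)$.
\item We prove that $\Omega(d^2)$ queries are necessary for a single sample, already for centered Gaussians and for randomized adaptive algorithms that receive exact real answers.
\end{enumerate}
Subspace updates are what break the circle. Without any samples, we can learn a crude metric whose error is controlled in trace. The cost of a rank-one sampler depends on exactly this trace, so it produces a few samples within the budget. Hessians are bounded in the unknown metric, so a few samples already determine their average.

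\subsection{Structure of Paper}

Section \ref{sec:background} sets up the problem and reviews earlier work. Section \ref{sec:alg} describes the algorithm. Section \ref{sec:theory} states the upper and lower bounds and compares them with known results. Section \ref{sec:discussion} lists limitations and open questions. All proofs are in Appendix \ref{app}.

\subsection{Notation}

Matrices are bold, $\preceq$ is the Loewner order, and $\|x\|_{\bH}^2=x^T\bH x$. The ratio of the extreme eigenvalues of $\bH\succ0$ is $\cond(\bH)$, and $\sigma_j$ denotes the $j$th largest singular value. We write $x_{-i}$ for $x$ without its $i$th coordinate and $\mu_{-i}$ for the corresponding marginal. Accuracy is measured in total variation. The letters $c,C$ denote positive absolute constants. The symbol $\tO$ hides absolute powers of $\log(2\kappa d\Delta/\epsilon)$, with parameters defined below, and of $\log n$ and $\log T$ where these occur. It hides nothing that depends on $\bH$.

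\section{Background}\label{sec:background}

We first define the class of targets and the cost model. We then quote two entropy inequalities and discuss related work.

\subsection{Relative Conditioning without Convexity}

\begin{defn}\label{def:cond}
A distribution $\pi\propto e^{-V}$ with $V\in C^2(\R^d)$ is $\kappa$-conditioned relative to $\bH\succ0$, where $\kappa\ge1$, if $-\bH\preceq\nabla^2V\preceq\bH$ everywhere and the log-Sobolev inequality (LSI)
\[
\KL(\mu|\pi)\le\frac\kappa2\,\E_\mu\Big\|\nabla\log\frac\mu\pi\Big\|_{\bH^{-1}}^2
\]
holds for all $\mu$.
\end{defn}

For $\bH=\bI$, we call the last display an LSI with constant $\kappa$. The hypothesis $m\bA^{-1}\preceq\nabla^2V\preceq M\bA^{-1}$ of \cite{MY} implies Definition \ref{def:cond} with $\bH=M\bA^{-1}$ and $\kappa=M/m$, by the Bakry--\'Emery criterion \cite{BGL}.

The class is much larger than this. For example, let $V(x)=\sum_iw((\bB x)_i)$, where $\bB$ is an unknown invertible matrix and $w$ is a fixed smooth double well that is quadratic at infinity. Then $\kappa=O(1)$ by tensorization. This example also shows the problem with annealing. For suitable $\bB$, adding a multiple of $\|x\|^2$ to $V$ confines $\bB x$ near the diagonal, along which the barrier has height of order $d$.

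Our target preconditioner is the inverse of the Fisher matrix
\[
\bF=\E_\pi\nabla^2V=\E_\pi\nabla V\nabla V^T .
\]
It is advocated in \cite{Titsias}, and it is the stationary value of the average Hessian preconditioner of \cite{MY}.

\subsection{Subspace Methods and the Cost Model}

SLMC updates the state within one block of a basis adapted to the preconditioner, at a cost equal to the rank of the block. It extends random coordinate Langevin Monte Carlo \cite{DLLW}. We use the same accounting, but also allow function values. A \emph{query} returns either $V(x)$ or $\langle\nabla V(x),u\rangle$, for $x$ and $u$ chosen by the algorithm. A gradient costs $d$ queries. Answers and arithmetic are exact.

\subsection{Two Entropy Inequalities}

The first inequality is the forward step in the analysis of the proximal sampler. The second is the entropy factorization behind the analysis of the Gibbs sampler.

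\begin{thm}[Chen, Chewi, Salim and Wibisono \cite{CCSW}]\label{thm:heat}
If $\nu$ satisfies an LSI with constant $a$, then for all $\mu$ and $t>0$,
\[
\KL\big(\mu*N(0,t\bI)\,|\,\nu*N(0,t\bI)\big)\le\frac a{a+t}\KL(\mu|\nu).
\]
\end{thm}

\begin{thm}[Ascolani, Lavenant and Zanella \cite{ALZ}]\label{thm:alz}
Let $\nu\propto e^{-W}$, where $\nabla^2W\succeq a\bI$ with $a>0$ and $\partial_{ii}W\le b$ for all $i$. If $\KL(\mu|\nu)<\infty$, then
\[
\sum_{i=1}^d\big[\KL(\mu|\nu)-\KL(\mu_{-i}|\nu_{-i})\big]\ge\frac ab\KL(\mu|\nu).
\]
\end{thm}

\subsection{Review of Related Work}

The closest works analyze the cost of learning a preconditioner for strongly log-concave targets. Hird, Maire and Negrea \cite{HMN} treat covariance and Fisher preconditioners, with a learning cost that contains the condition number of the original target. Hofgard and Lindsey \cite{HL} use Gaussian cooling. When a good linear preconditioner exists, they find one with about $d^{4/3}$ gradients, times the logarithm of the original condition number. For general log-concave laws, Liu, Peng, Stepin and Tang \cite{LPST} achieve rounding with $\tO(d^3)$ evaluations.

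Ensemble methods \cite{GW} are affine invariant by construction, and geometric ergodicity is known for Langevin versions \cite{TC}. Beyond log-concavity, fast samplers are available when the metric is given; see \cite{CCSW,Guo}. We know of no earlier bound for the class in Definition \ref{def:cond} that is polynomial in $d$, $\kappa$ and $\log\cond(\bH)$ when $\bH$ is unknown.

Solving an ill-conditioned linear system requires $\Omega(d)$ matrix-vector products \cite{BHSW}, and so does sampling an ill-conditioned Gaussian \cite{CDLLN,ZS}. These results give only $\Omega(d)$ in our model, since scalar queries need not assemble into full gradients. Scalar matrix queries were studied in \cite{RWZ}.

Several of our tools are classical. The initial probes in Section \ref{sec:coarse} follow Betke and Henk \cite{BH} and Kumar and Y{\i}ld{\i}r{\i}m \cite{KY}. The accumulated matrix is that of Adagrad \cite{DHS}, and its determinant is used as in Khachiyan's rounding method \cite{Kha}. Our Markov step is a one-dimensional proximal sampler \cite{LST}, which we analyze by Gaussian localization in the manner of \cite{CE}. The last stage combines Stein's identity with recursive preconditioning, an idea also used in private covariance estimation \cite{KLSU}.

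\section{The Algorithm}\label{sec:alg}

The algorithm has three stages, described in turn below. Its inputs are $\kappa$, a point $x_0$, a number $\Delta\ge1$ with $V(x_0)-\inf V<\Delta$, and any $\lambda>0$ with $\bH\succeq\lambda\bI$. The number $\lambda$ sets the length of some line segments and does not affect the query count.

\subsection{A Coarse Metric without Samples}\label{sec:coarse}

Define
\[
\varphi(x)=\sqrt{2(V(x)-V(x_0)+\Delta)},\qquad R=\sqrt{2\Delta+d\log(e\kappa)}.
\]
Smoothness makes $\varphi$ 1-Lipschitz in the unknown norm, and the LSI makes it grow linearly in that norm. Its gradients therefore carry information about $\bH$, whether or not $V$ is convex.

\medskip\noindent\textsf{Probe}$(u)$, for $u\neq0$. Set $z=6R\sqrt{\kappa/\lambda}\;u/\|u\|$ and $a=\varphi(x_0+z)-\varphi(x_0)$. Draw $t$ uniformly from $[0,1]$ until $\langle\nabla\varphi(x_0+tz),z\rangle\ge a/2$. Return $\nabla\varphi(x_0+tz)$.

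\medskip\noindent\textsf{Coarse}.
\begin{enumerate}
\item For $k=1,\dots,d$, choose $u_k\ne0$ orthogonal to $v_1,\dots,v_{k-1}$ and let $v_k=\textsf{Probe}(u_k)$. Set $\bS=\sum_kv_kv_k^T$.
\item Repeat $n_0$ times: draw $u\sim N(0,\bS^{-1})$, let $v=\textsf{Probe}(u)$, and add $vv^T$ to $\bS$.
\item Return $\bQ_0=\bS/(d+n_0)$.
\end{enumerate}

\subsection{A Rank-One Subspace Sampler}

The sampler takes a metric $\bQ\succ0$, a bound $T$ on $\Tr(\bQ^{-1}\bH)$, and an accuracy $\epsilon$.

\medskip\noindent\textsf{Sample}$(\bQ,T,\epsilon)$. Choose coordinates in which $\bQ=\bI$, and rotate them uniformly at random. Set $L=(4T/d)\log(6d/\epsilon)$ and draw $X\sim N(x_0,\bI/T)$. Then repeat the following step.
\begin{enumerate}
\item Draw $i$ uniformly from $\{1,\dots,d\}$ and $y\sim N(X_i,1/(2L))$.
\item Redraw $X_i$ from the density proportional to $e^{-\psi}$, where $\psi(t)=V(t,X_{-i})+L(t-y)^2$.
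\end{enumerate}
This is an unbiased counterpart of an SLMC step of rank one. To implement step 2, run gradient descent on $\psi$ from $X_i$, with step size $1/(3L)$, until reaching $t_0$ with $|\psi'(t_0)|\le\sqrt L$. Then use rejection sampling with the lower bound $\psi(t_0)+\psi'(t_0)(t-t_0)+\frac L2(t-t_0)^2$ on $\psi$.

\subsection{Averaging the Hessian}

The last stage improves a metric $\bQ$ that satisfies $\bQ\preceq\bH\preceq K\bQ$. Set
\[
\eta=\frac1{16\kappa},\qquad h=\frac\eta{\sqrt{dK}},\qquad\tau=\frac{\eta K}{4\kappa}.
\]

\noindent\textsf{Refine}$(\bQ,K)$. Draw $n_1$ independent samples from $\pi$, called anchors. Let $x_1,\dots,x_N$ list each anchor $N/n_1$ times. Draw independent $z_i\sim N(0,\bQ^{-1})$, and let $\widehat\bB$ be the symmetric part of
\[
\frac1N\sum_{i=1}^N\frac{\nabla V(x_i+hz_i)-\nabla V(x_i-hz_i)}{2h}\,z_i^T\bQ .
\]
Return $\widehat\bF=\widehat\bB+\tau\bQ$, together with $\bQ'=\widehat\bF/(2+2\tau)$ and $K'=4\kappa+\eta K$.

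\medskip
The full algorithm runs \textsf{Coarse} and then iterates \textsf{Refine}. All anchors are generated by \textsf{Sample} in the metric $\bQ_0$. Loops of random length are capped at the lengths given in the proofs. If a cap is reached or an operation is undefined, the algorithm returns an arbitrary output. The query bounds below therefore hold on every run.

\section{Theoretical Analysis}\label{sec:theory}

We state the assumptions in Section \ref{sec:assump}, the upper bounds in Section \ref{sec:upper}, and the lower bound in Section \ref{sec:lower}. Section \ref{sec:compare} compares them with earlier bounds. Throughout, $0<\epsilon\le1/2$.

\subsection{Core Assumptions}\label{sec:assump}

\begin{assump}\label{as:1}
The target is $\kappa$-conditioned relative to some $\bH\succ0$. The algorithm knows $\kappa$ but not $\bH$.
\end{assump}

\begin{assump}\label{as:2}
The algorithm knows $x_0$, $\Delta\ge1$ and $\lambda>0$ such that $V(x_0)-\inf V<\Delta$ and $\bH\succeq\lambda\bI$.
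\end{assump}

No warm start and no modulus of continuity of $\nabla^2V$ are assumed. Both assumptions are in force until Section \ref{sec:lower}. We will use the following consequences.

\begin{lem}\label{lem:basic}
Let $\bar x$ be the mean of $\pi$. For all $x$ and $\bSigma\succ0$,
\begin{gather}
\KL(N(x,\bSigma)|\pi)\le V(x)-\inf V+\tfrac12\Tr(\bH\bSigma)-\tfrac12\log\det(\bH\bSigma)+\tfrac d2\log\kappa,\label{eq:gauss}\\
\|x-\bar x\|_{\bH}^2\le\kappa\big[2(V(x)-\inf V)+d\log(e\kappa)\big],\label{eq:growth}\\
\|\nabla V(x)\|_{\bH^{-1}}^2\le2(V(x)-\inf V),\label{eq:self}\\
\bH/\kappa\preceq\bF\preceq\bH.\label{eq:fisher}
\end{gather}
\end{lem}

\subsection{Convergence of the Algorithm}\label{sec:upper}

We give one guarantee for each stage and then combine them.

\begin{prop}\label{prop:coarse}
Let $n_0=\lceil C(d\log(2\kappa)+\log(1/\epsilon))\rceil$. Then \textsf{Coarse} uses $\tO(d)$ gradients and $\tO(\sqrt\kappa\,d)$ further queries. With probability at least $1-\epsilon$,
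\[
0\prec\bQ_0\preceq\bH,\qquad\Tr(\bQ_0^{-1}\bH)\le T_0:=768\,\kappa d(d+n_0)=\tO(\kappa d^2).
\]
\end{prop}

This is a weak preconditioner, since $\bQ_0^{-1}\bH$ may have an eigenvalue of order $d^2$. A full-gradient method whose step size is set by that eigenvalue would spend order $d^3$ queries. The rank-one sampler pays only for the trace.

\begin{prop}\label{prop:sample}
Suppose that $0\prec\bQ\preceq\bH$ and $\Tr(\bQ^{-1}\bH)\le T$. With probability at least $1-\epsilon/4$ over the rotation, the law $\mu_k$ after $k$ uncapped steps of \textsf{Sample} satisfies
\[
\KL(\mu_k|\pi)\le\Big(1-\frac1{25\kappa dL}\Big)^k\Big(\Delta+\frac12+\frac d2\log(\kappa T)\Big).
\]
With $\tO(\kappa T)$ queries, \textsf{Sample} returns a point whose law is within $\epsilon$ of $\pi$.
\end{prop}

Each sample in the coarse metric costs $\tO(\kappa^2d^2)$. We thus cannot afford the $d$ samples needed for an empirical covariance of positions or gradients. The average Hessian needs only $\tO(\kappa^2)$ samples.

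\begin{prop}\label{prop:refine}
Suppose that $\bQ\preceq\bH\preceq K\bQ$. Let $n_1\ge C\kappa^2\log(2d/\epsilon)$, and let $N\ge C\kappa^3(d+\log(1/\epsilon))$ be a multiple of $n_1$. With probability at least $1-\epsilon$, \textsf{Refine} with exact anchors satisfies
\begin{equation}\label{eq:refine}
\bF-3\eta\bH\preceq\widehat\bF\preceq\bF+(3\eta+2\tau)\bH
\qquad\text{and}\qquad\bQ'\preceq\bH\preceq K'\bQ'.
\end{equation}
\end{prop}

Our first main theorem follows from these three propositions.

\begin{thm}\label{thm:upper}
Under Assumptions \ref{as:1} and \ref{as:2}, the following hold.
\begin{enumerate}
\item[(i)] A sample whose law is within $\epsilon$ of $\pi$ can be generated with $\tO(\kappa^2d^2)$ queries.
\item[(ii)] A matrix with $\frac12\bF\preceq\widehat\bF\preceq\frac32\bF$ can be found, with probability at least $1-\epsilon$, using $\tO(\kappa^4d^2)$ queries.
\item[(iii)] For every $n$, points whose joint law is within $\epsilon$ of $\pi^{\otimes n}$ can be generated with $\tO(\kappa^4d^2+n\kappa^2d)$ queries.
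\item[(iv)] If also $\nabla^2V\succeq\bH/\kappa$, then a matrix with $\bQ\preceq\bH\preceq10\kappa\bQ$ can be found, with probability at least $1-\epsilon$, from $\tO(\kappa^3d)$ evaluations of the pair $(V,\nabla V)$.
\end{enumerate}
None of these bounds depends on $\lambda$ or $\cond(\bH)$.
\end{thm}

\begin{rem}
The input $\lambda$ can be dropped. The analysis of \textsf{Probe} only needs $a\ge3R$, which can be tested. Starting from $\|z\|=2$ and repeatedly squaring the length meets this condition after a number of values that is doubly logarithmic in $R\sqrt{\kappa/\lambda}$.
\end{rem}

\subsection{A Matching Lower Bound}\label{sec:lower}

A Gaussian has $\kappa=1$. Its precision matrix has order $d^2$ entries, but a sample has only $d$, so one might hope to sample without learning a constant fraction of the entries. Our second main theorem rules this out.

\begin{thm}\label{thm:lower}
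Let $d$ be sufficiently large. Consider a randomized adaptive algorithm that, for every $V(x)=\frac12x^T\bH x$ with $d^{-Cd}\bI\preceq\bH\preceq C\bI$, makes at most $q$ queries and returns a sample whose law is within $1/2$ of $N(0,\bH^{-1})$. Then $q\ge d^2/20$. This remains true if a query may return any linear functional of $\bH$.
\end{thm}

By Proposition \ref{prop:sample}, any $\bQ$ with $\bQ\preceq\bH\preceq\sqrt d\,\bQ$ yields a sample in $\tO(d^{3/2})$ further queries. Finding such a matrix with probability $3/4$ therefore also takes $\Omega(d^2)$ queries, and hence $\Omega(d)$ gradients. For bounded $\kappa$, parts (i), (ii) and (iv) of Theorem \ref{thm:upper} are optimal up to logarithmic factors.

The idea of the proof is as follows. A sample from a nearly degenerate Gaussian reveals its long axis. We track the number of dimensions in which that axis can still move, given the answers so far. This number starts at $d-1$, must reach zero, and falls by at most one per query. When it is near $d/2$, there are order $d$ independent candidates for the axis, and order $d$ components of the gradient have been measured at each of them. This forces order $d^2$ measurements. The proof makes this count quantitative by using singular values.

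\subsection{Discussion}\label{sec:compare}

Table \ref{tab} compares the bounds in the common unit of scalar queries. The cost of our first sample has the same dependence on $d$ and $\kappa$ as the worst-case bound for SLMC. It requires neither the preconditioner nor convexity, and it is polylogarithmic in $1/\epsilon$. Later samples have the linear dimension dependence of a Gibbs sampler that is given the metric. In the convex case with bounded $\kappa$, part (iv) reduces the gradient count of \cite{HL} from $d^{4/3}$ to $d$ and removes the dependence on the original condition number.

\begin{table}[ht]\centering\small
\begin{tabular}{|l|l|l|l|}\hline
Method & Target & Metric & Queries\\\hline
SLMC \cite{MY} & strongly log-concave & given & $\tO(d^2/\epsilon^2)$ per sample\\
Gibbs \cite{ALZ} & strongly log-concave & given & $\tO(d)$ per sample\\
Cooling \cite{HL} & strongly log-concave & learned & $\tO(d^{7/3}\log\cond(\bH))$ to learn\\
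Theorem \ref{thm:upper} & LSI & learned & $\tO(d^2+nd)$ for $n$ samples\\
Theorem \ref{thm:lower} & Gaussian & unknown & $\Omega(d^2)$ for one sample\\\hline
\end{tabular}
\caption{Query bounds for bounded relative condition number, with a gradient charged $d$ queries. The SLMC bound is in Wasserstein distance.}\label{tab}
\end{table}

\section{Discussion}\label{sec:discussion}

We have shown that a good linear preconditioner can be learned at nearly optimal cost whenever one exists, without convexity and without any bound on its condition number. Rank-one updates make this possible because they can use a metric that is accurate only in trace.

Several questions remain. We do not claim that the powers of $\kappa$ are optimal. In particular, Proposition \ref{prop:sample} gives $\tO(\kappa d)$ per sample when $\bH$ is known, against $\tO(\kappa^2d)$ in the learned metric. For nonconvex $V$, our queries are made at about $d^2$ different points, and we do not know whether $\tO(d)$ full gradients suffice. The lower bound uses condition numbers as large as $d^{Cd}$, and we have not proved it for polynomial ones. Finally, it would be interesting to determine the optimal dimension dependence under a Poincar\'e inequality alone.

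\appendix
\section{Supplementary Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:basic}}

\begin{proof}
The claims are invariant under linear changes of variables, so take $\bH=\bI$ and $V=-\log\pi$. The LSI implies $\operatorname{Cov}(\pi)\preceq\kappa\bI$ and Talagrand's inequality $W_2^2(\mu,\pi)\le2\kappa\KL(\mu|\pi)$; see \cite{BGL}. Gaussians maximize entropy at fixed covariance, so
\[
\inf V\le\E_\pi V\le\tfrac d2\log(2\pi e\kappa).
\]
Since $\nabla^2V\preceq\bI$,
\[
\KL(N(x,\bSigma)|\pi)\le V(x)+\tfrac12\Tr\bSigma-\tfrac12\log\det(2\pi e\bSigma).
\]
These two bounds give \eqref{eq:gauss}. Taking $\bSigma=\bI$ and using $\|x-\bar x\|\le W_2(N(x,\bI),\pi)$ gives \eqref{eq:growth}. The descent inequality $V(x-\nabla V(x))\le V(x)-\frac12\|\nabla V(x)\|^2$ gives \eqref{eq:self}.

By \eqref{eq:growth}, the density has Gaussian decay. Integration by parts then gives $\E_\pi\nabla V=0$, the two expressions for $\bF$, and $\E_\pi[\nabla V(X)(X-\bar x)^T]=\bI$. For a unit vector $u$, Cauchy--Schwarz yields $1\le\kappa\,u^T\bF u$. The bound $\bF\preceq\bI$ follows from smoothness.
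\end{proof}

\subsection{Proof of Proposition \ref{prop:coarse}}

We first analyze one probe.

\begin{lem}\label{lem:probe}
Each trial of \textsf{Probe}$(u)$ costs two queries and succeeds with probability at least $1/(4\sqrt\kappa)$. The returned vector satisfies
\[
\|v\|_{\bH^{-1}}\le1,\qquad\langle v,u\rangle\ge\frac{\|u\|_{\bH}}{4\sqrt\kappa}.
\]
\end{lem}

\begin{proof}
We have $\nabla\varphi=\nabla V/\varphi$ and $\varphi^2>2(V-\inf V)$. Hence $\|\nabla\varphi\|_{\bH^{-1}}\le1$ by \eqref{eq:self}. By \eqref{eq:growth}, $\|x_0-\bar x\|_{\bH}\le\sqrt\kappa R$, and $\|x-\bar x\|_{\bH}\le\sqrt\kappa(\varphi(x)+R)$ for every $x$. Since $\varphi(x_0)\le R$,
\[
\|z\|_{\bH}\le\sqrt\kappa\,(a+3R).
\]
The choice of $z$ ensures $\|z\|_{\bH}\ge6\sqrt\kappa R$, so $a\ge3R$. The display then gives $a\ge\|z\|_{\bH}/(2\sqrt\kappa)$.

The function $t\mapsto\langle\nabla\varphi(x_0+tz),z\rangle$ has mean $a$ on $[0,1]$ and is at most $\|z\|_{\bH}$. It is therefore at least $a/2$ on a set of measure at least $a/(2\|z\|_{\bH})\ge1/(4\sqrt\kappa)$. At such a point $\langle v,z\rangle\ge\|z\|_{\bH}/(4\sqrt\kappa)$, and $z$ is a positive multiple of $u$.
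\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:coarse}]
Cap each probe at $\lceil4\sqrt\kappa\log(2(d+n_0)/\epsilon)\rceil$ trials. This gives the stated cost and changes the run with probability at most $\epsilon/2$. We analyze the uncapped run.

By Lemma \ref{lem:probe}, at all times $\Tr(\bH^{-1}\bS)\le d+n_0$. Thus $\bQ_0\preceq\bH$ and $\det(\bH^{-1}\bS)\le(1+n_0/d)^d$.

In step 1, the vector $\bH^{1/2}u_k$ is orthogonal to $\bH^{-1/2}v_j$ for $j<k$. So $\bH^{-1/2}v_k$ has distance at least $1/(4\sqrt\kappa)$ from the span of its predecessors. After step 1, therefore, $\det(\bH^{-1}\bS)\ge(16\kappa)^{-d}$. The number of updates in step 2 that at least double the determinant is then at most
\begin{equation}\label{eq:doublings}
d\log_2\big(16\kappa(1+n_0/d)\big)<n_0/48,
\end{equation}
if the constant in $n_0$ is large enough.

Suppose that $t:=\Tr(\bS^{-1}\bH)>768\kappa d$ before an update. The variable $\|u\|_{\bH}^2$ has mean $t$ and second moment at most $3t^2$. By the Paley--Zygmund inequality, it is at least $t/2$ with probability at least $1/12$. By Markov's inequality, $\|u\|_{\bS}^2\le24d$ except with probability $1/24$. When both events occur,
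\[
v^T\bS^{-1}v\ge\frac{\langle v,u\rangle^2}{\|u\|_{\bS}^2}\ge\frac t{768\kappa d}>1,
\]
and the update doubles the determinant. This has conditional probability at least $1/24$.

The trace $t$ never increases. If it ends above $768\kappa d$, every update had this conditional probability of doubling. By \eqref{eq:doublings} and a Chernoff bound, that event has probability at most $e^{-cn_0}\le\epsilon/2$. Otherwise $\Tr(\bQ_0^{-1}\bH)\le T_0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sample}}

\begin{proof}
In the working coordinates, $\bH\succeq\bI$ and $\Tr\bH\le T$. In particular, $T\ge d$ and $L\ge1$.

\emph{The rotation.} Each $\bH_{ii}/\Tr\bH$ is distributed as a convex combination of the squared coordinates of a uniform unit vector $\omega$. The even moments of $\sqrt d\,\omega_1$ are at most those of a standard Gaussian. By convexity,
\[
\E\exp\big(d\bH_{ii}/(4T)\big)\le\E\exp(d\omega_1^2/4)\le\sqrt2 .
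\]
Hence $\max_i\bH_{ii}\le L$ with probability at least $1-\epsilon/4$. Fix such a rotation.

\emph{Contraction.} Let $\KL(\mu|\pi)<\infty$. For a random observation $Z$ of $X$, let $\mu_Z$ and $\pi_Z$ be its laws when $X\sim\mu$ and $X\sim\pi$. Define
\[
\cE(Z)=\KL(\mu|\pi)-\KL(\mu_Z|\pi_Z)=\E_{\mu_Z}\KL\big(\mu(\cdot|Z)\,|\,\pi(\cdot|Z)\big).
\]
Adding components to $Z$ can only decrease $\cE(Z)$. Let $y_i=X_i+N(0,1/(2L))$. The update of coordinate $i$ draws from $\pi(\cdot|X_{-i},y_i)$. By data processing and convexity, the law $\mu'$ after one step satisfies
\begin{equation}\label{eq:step}
\KL(\mu'|\pi)\le\KL(\mu|\pi)-\frac1d\sum_i\cE(X_{-i},y_i).
\end{equation}

For the analysis only, introduce $Y=X+N(0,(2\bH+2L\bI)^{-1})$ with independent noise. Since $\bI\preceq\bH$ and $L\ge1$, the noise covariance dominates $\bH^{-1}/(4L)$. Theorem \ref{thm:heat}, applied in coordinates where $\bH=\bI$, and data processing give
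\[
\cE(Y)\ge\frac{\KL(\mu|\pi)}{1+4\kappa L}.
\]
The potential of $\pi(\cdot|Y)$ has Hessian $\nabla^2V+2\bH+2L\bI$. This is at least $2L\bI$, and its diagonal entries are at most $5L$. Applying Theorem \ref{thm:alz} conditionally on $Y$,
\[
\sum_i\cE(X_{-i},Y)\ge\tfrac25\,\cE(Y).
\]
Under $\pi$, the law of $X_i$ given $(X_{-i},Y)$ is $2L$-strongly log-concave, so it satisfies an LSI with constant $1/(2L)$. Applying Theorem \ref{thm:heat} conditionally, in one dimension,
\[
\cE(X_{-i},y_i)\ge\cE(X_{-i},Y,y_i)\ge\tfrac12\,\cE(X_{-i},Y).
\]
Substituting the last three displays in \eqref{eq:step} gives the factor $1-1/(25\kappa dL)$. The bound on $D_0:=\KL(\mu_0|\pi)$ is \eqref{eq:gauss} with $\bSigma=\bI/T$. By Pinsker's inequality, $\tO(\kappa T)$ steps reach accuracy $\epsilon/4$.

\emph{Cost of a step.} We have $L\le\psi''\le3L$, so each descent step multiplies $|\psi'|$ by at most $2/3$. By Lipschitz continuity of $\nabla V$, Talagrand's inequality and \eqref{eq:fisher},
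\[
\E_{\mu_k}\|\nabla V\|_{\bH^{-1}}^2\le2d+4\kappa D_0 .
\]
Also $(\partial_iV)^2\le L\|\nabla V\|_{\bH^{-1}}^2$. Thus $\E\,\psi'(X_i)^2\le CL(d+\kappa D_0)$ at the start of every step.

The rejection proposal is $t\sim N(t_0-\psi'(t_0)/L,1/L)$. It is accepted with probability at least $\E e^{-L(t-t_0)^2}\ge e^{-2}$. By Markov's inequality and a union bound, capping both inner loops at $C\log(2\kappa T\Delta/\epsilon)$ iterations changes the run with probability at most $\epsilon/2$. The three errors sum to at most $\epsilon$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:refine}}

\begin{proof}
Use coordinates in which $\bQ=\bI$, so that $\bI\preceq\bH\preceq K\bI$. Let $\bB(x)=\E\nabla^2V(x+hz)$ for standard Gaussian $z$, and let $\overline\bB$ be the average of $\bB$ over the anchors.

\emph{Smoothing error.} Let $X\sim\pi$. For fixed $z$, the divergence of the law of $X+hz$ from $\pi$ is $\E[V(X+hz)-V(X)]\le h^2\|z\|_{\bH}^2/2$. By convexity and Pinsker's inequality, the law of $X+hz$ for random $z$ is within $h\sqrt{dK}/2=\eta/2$ of $\pi$. Hence $\pm(\E\bB(X)-\bF)\preceq\eta\bH$.

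\emph{Anchor error.} The matrices $\bH^{-1/2}\bB(x)\bH^{-1/2}$ have norm at most one. The matrix Hoeffding inequality \cite{Tropp} gives $\pm(\overline\bB-\E\bB(X))\preceq\eta\bH$, except with probability $2de^{-cn_1\eta^2}\le\epsilon/2$.

\emph{Estimation error.} Condition on the anchors and set
\[
w_i=\bH^{-1/2}\,\frac{\nabla V(x_i+hz_i)-\nabla V(x_i-hz_i)}{2h}.
\]
Stein's identity gives $\E w_iz_i^T=\bH^{-1/2}\bB(x_i)$. As a function of $z_i$, the vector $w_i$ is odd and $\sqrt K$-Lipschitz. By Gaussian concentration, $\langle a,w_i\rangle$ is sub-Gaussian with parameter $\sqrt K$ for each unit vector $a$. For unit vectors $a,b$, the products $\langle a,w_i\rangle\langle b,z_i\rangle$ are thus independent and sub-exponential with parameter $C\sqrt K$.

Let $\beta=\eta/\sqrt\kappa$. Bernstein's inequality and a union bound over two $1/4$-nets of the sphere give
\[
\Big\|\frac1N\sum_iw_iz_i^T-\bH^{-1/2}\overline\bB\Big\|\le\beta\sqrt K,
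\]
except with probability $2\cdot81^de^{-cN\beta^2}\le\epsilon/2$. On this event, for every $u$,
\begin{equation}\label{eq:est}
|u^T(\widehat\bB-\overline\bB)u|\le\beta\sqrt K\,\|u\|_{\bH}\|u\|\le\eta\|u\|_{\bH}^2+\tau\|u\|^2 .
\end{equation}
Adding the three errors and using $\bI\preceq\bH$ gives the first part of \eqref{eq:refine}. With \eqref{eq:fisher}, it implies $\bH/(2\kappa)\preceq\widehat\bF\preceq(2+2\tau)\bH$. This is the second part, since $2\kappa(2+2\tau)=K'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Divide $\epsilon$ equally among all subroutine calls, which affects only logarithmic factors. Couple approximate anchors with exact ones.

Part (i) follows from Proposition \ref{prop:coarse} and Proposition \ref{prop:sample} with $(\bQ,T)=(\bQ_0,T_0)$.

For (ii), start \textsf{Refine} from $(\bQ,K)=(\bQ_0,T_0)$. Since $K'\le4\kappa+K/2$, we have $K\le10\kappa$ after $\lceil\log_2T_0\rceil$ rounds. In one further round $\tau\le5\eta/2$, so \eqref{eq:refine} and \eqref{eq:fisher} give
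\[
\pm(\widehat\bF-\bF)\preceq8\eta\bH\preceq\bF/2 .
\]
Each round uses $\tO(\kappa^2)$ anchors, at a cost of $\tO(\kappa^2d^2)$ each, and $\tO(\kappa^3d)$ gradients.

For (iii), set $\bQ=\frac23\widehat\bF$. Then $\bQ\preceq\bH\preceq3\kappa\bQ$. Make $n$ independent calls to \textsf{Sample} with $T=3\kappa d$.

For (iv), use $x_0$ as the only anchor in every round. Then $\bH/\kappa\preceq\overline\bB\preceq\bH$ holds deterministically. Together with \eqref{eq:est}, this again gives $\bH/(2\kappa)\preceq\widehat\bF\preceq(2+2\tau)\bH$. The same recursion for $K$ applies, and \textsf{Sample} is never called.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $p=d-1$ and $k=\lfloor p/8\rfloor$. Give the symmetric $p\times p$ matrices the Frobenius inner product. Let $\bG=\bI+\bZ/p$, where $\bZ$ is standard Gaussian on this space. For large $p$, with probability at least $0.99$, the matrix $\bG$ lies in
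\[
\Omega=\{\bG:\tfrac12\bI\prec\bG\prec\tfrac32\bI\}.
\]
On $\Omega$, define $v(\bG)=\bG^{-1}e_1$ and $s(\bG)=e_1^T\bG^{-1}e_1$. Both $\|v\|$ and $s$ lie in $(2/3,2)$. Their derivatives in a direction $\bE$ are
\begin{equation}\label{eq:deriv}
Dv[\bE]=-\bG^{-1}\bE v,\qquad Ds[\bE]=-v^T\bE v,\qquad D^2s[\bE,\bE]=2\|\bE v\|_{\bG^{-1}}^2 .
\end{equation}

A linear space $\cL$ of symmetric matrices will represent the directions not yet measured. Let $\rho_j(\cL,v)$ be the $j$th singular value of the map $\cL\to\R^p$, $\bE\mapsto\bE v$. The first lemma says that few measurements can make these values small only near a low-dimensional space of vectors.

\begin{lem}\label{lem:geom}
If $\cL$ has codimension less than $4k^2$ and $a>0$, then
\[
\mathcal V=\{v:\|v\|\le2,\ \rho_{3k}(\cL,v)\le a\}
\]
lies within distance $\sqrt2\,ka$ of a subspace of dimension at most $k$.
\end{lem}

\begin{proof}
We may assume that the compact set $\mathcal V$ spans at least $k$ dimensions. Choose $v_1,\dots,v_k\in\mathcal V$ spanning a parallelepiped of maximal volume. Let $r$ be the smallest distance from one of them to the span of the others. By maximality, all of $\mathcal V$ lies within $r$ of that span. Moreover, the matrix $[v_1\cdots v_k]$ has smallest singular value at least $r/\sqrt k$.

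Let $U$ be the span of the $v_i$. The symmetric matrices that map $U$ into $U^\perp$ and $U^\perp$ into $U$ form a space of dimension $k(p-k)\ge7k^2$. For each $i$, we have $\|\bE v_i\|\le a\|\bE\|_F$ on a subspace of $\cL$ of codimension less than $3k$ in $\cL$. The intersection of these subspaces has codimension less than $4k^2+3k^2$ in the symmetric matrices. It therefore contains a matrix $\bE$ of the above form with $\|\bE\|_F=1$. If $\bP_U$ projects onto $U$, then
\[
ka^2\ge\sum_i\|\bE v_i\|^2\ge\frac{r^2}k\|\bE\bP_U\|_F^2=\frac{r^2}{2k}.\qedhere
\]
\end{proof}

For an affine space $\cA$ parallel to $\cL$, let $\gamma_\cA$ be the conditional law of $\bG$ on $\cA$. It is Gaussian with covariance $p^{-2}$ times the identity on $\cL$. We write $\nabla_\cL$ and $D_\cL$ for derivatives along $\cL$.

\begin{lem}\label{lem:area}
Let $\Phi$ be a map on $\Omega$ with at most $p^2$ components, each a polynomial of degree at most $2p$ divided by $\det(\bG)^2$. For every interval $J$ and all $g,r,\sigma>0$,
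\[
\gamma_\cA\big\{\bG\in\Omega:\ s\in J,\ \|\nabla_\cL s\|\ge g,\ \|\Phi\|\le r,\ \sigma_k(D_\cL\Phi)\ge\sigma\big\}
\le p^{Ck}\,\frac{|J|}g\Big(\frac r\sigma\Big)^{k-1}.
\]
\end{lem}

\begin{proof}
Fix orthonormal coordinates on $\cA$. At a point of the set, the restriction of $D_\cL\Phi$ to the orthogonal complement of $\nabla_\cL s$ has $k-1$ singular values at least $\sigma$. Apply the Cauchy--Binet formula to rows and then to columns. It gives a map $\Psi=(s,\Phi_{i_1},\dots,\Phi_{i_{k-1}})$ and $k$ coordinates on $\cA$ whose Jacobian minor has absolute value at least $g\sigma^{k-1}p^{-2k}$. There are at most $p^{4k}$ choices of components and coordinates.

Fix one choice and freeze the other coordinates. The relevant values of $\Psi$ lie in a box of volume $|J|(2r)^{k-1}$. A regular preimage of a value is a nondegenerate solution of $k$ polynomial equations of degree at most $2p$. By B\'ezout's theorem, there are at most $(2p)^k$ of them. The area formula bounds the Lebesgue measure of this part of the set by
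\[
(2p)^k\,|J|\,(2r)^{k-1}\,p^{2k}\big/\big(g\sigma^{k-1}\big).
\]
The Gaussian density in the $k$ free coordinates is at most $p^k$. Integrate over the frozen coordinates and sum over the choices.
\end{proof}

Combining the two lemmas shows that a large gap between $\rho_{2k}$ and $\rho_{3k}$ is unlikely. The bound is proportional to $|J|$, which will let us reveal $s$ to the algorithm at any precision.

\begin{lem}\label{lem:gap}
There is an absolute constant $C_1$ such that, if $\cL$ has codimension less than $4k^2$ and $\theta,\beta\in(0,1)$, then for every interval $J$,
\[
\gamma_\cA\big\{\bG\in\Omega:\ s\in J,\ \rho_{2k}(\cL,v)\ge\theta,\ \rho_{3k}(\cL,v)\le\beta\theta\big\}
\le p^{C_1k}\,|J|\,\beta^{k-2}\theta^{-2}.
\]
\end{lem}

\begin{proof}
We split the set according to the size of $\nabla_\cL s$.

Suppose first that $\|\nabla_\cL s\|\ge\beta\theta^2$. Let $U$ be the subspace given by Lemma \ref{lem:geom} for $a=\beta\theta$, and take $\Phi=(\bI-\bP_U)v$. On the set, $\|\Phi\|\le\sqrt2k\beta\theta$. By \eqref{eq:deriv} and interlacing, $\sigma_k(D_\cL\Phi)\ge\sigma_{2k}(D_\cL v)\ge2\theta/3$. Lemma \ref{lem:area} with $g=\beta\theta^2$ gives a bound of the claimed form.

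Next suppose that $g\le\|\nabla_\cL s\|<2g$, where $g=2^{-i}\beta\theta^2$ and $i\ge1$. Take $\Phi=\nabla_\cL s$. By \eqref{eq:deriv}, $D^2s[\bE,\bE]\ge\|\bE v\|^2$, so $\sigma_k(D_\cL\Phi)\ge\theta^2$. Lemma \ref{lem:area} with $r=2g$ gives the bound $p^{Ck}|J|\theta^{-2}(2^{-i}\beta)^{k-2}$, which we sum over $i$.

Finally, the set where $\nabla_\cL s=0$ and $D_\cL^2s\ne0$ is null, because $\nabla_\cL s$ is a rational function on $\cA$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Set $\theta_0=1/3$ and $\theta_{b+1}=\beta_b\theta_b$, where $\beta_b^{k-2}=\theta_b^2\,p^{-(C_1+1)k}$. For the pair $(\theta_b,\beta_b)$, the bound in Lemma \ref{lem:gap} equals $p^{-k}|J|$. Also,
\[
\log\frac1{\theta_{b+1}}\le\Big(1+\frac2{k-2}\Big)\log\frac1{\theta_b}+C\log p,
\]
so $\theta_{4k}\ge p^{-Cp}$. Let $\delta=\theta_{4k}/p$.

\emph{The targets.} For a real number $a$, define on $\R^p\times\R$
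\[
V_{\bG,a}(x,t)=\tfrac12x^T\bG x-t\,e_1^Tx+\tfrac12at^2 .
\]
For $\bG\in\Omega$, take $a=\hat s:=\delta^2(\lfloor s/\delta^2\rfloor+2)$. Then $\hat s-s\in(\delta^2,2\delta^2]$ and
\[
V_{\bG,\hat s}(x,t)=\tfrac12\|x-tv\|_{\bG}^2+\tfrac12(\hat s-s)t^2 .
\]
The Hessian lies between $c\delta^2\bI$ and $C\bI$, so this target is admissible. Under it, $x-tv\sim N(0,\bG^{-1})$ and $t\sim N(0,1/(\hat s-s))$. Hence $\|x/t-v\|\le C\sqrt p\,\delta<\theta_{4k}$ with probability at least $0.99$.

Suppose that $q<d^2/20$. From the algorithm's output $(x,t)$, form $\hat v=x/t$, with $\hat v=0$ if $t=0$. Append $p$ queries that reveal $\bG\hat v$. For large $d$ we have $q+p\le4k^2$, and we pad with trivial queries to reach exactly $4k^2$.

For fixed $a$, every query is an affine functional of $\bG$. Let $\cL_j$ be the common kernel of the linear parts of the first $j$ queries. Every $\bE\in\cL_{4k^2}$ annihilates $\hat v$, so $\rho_1(\cL_{4k^2},v)\le\|v-\hat v\|$. The accuracy of the algorithm therefore implies
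\begin{equation}\label{eq:success}
\mathbb P\big(\bG\in\Omega,\ \rho_1(\cL_{4k^2},v)<\theta_{4k}\big)\ge0.99\cdot0.49 .
\end{equation}

\emph{The singular values cannot fall this far.} For $0\le b<4k$, let $\mathcal B_b$ be the event that
\[
\bG\in\Omega,\qquad\rho_{2k}(\cL_{bk},v)\ge\theta_b,\qquad\rho_{3k}(\cL_{bk},v)\le\theta_{b+1}.
\]
Fix the algorithm's randomness and a possible value $a$ of $\hat s$. Let $J_a$ be the interval of length $\delta^2$ on which $\hat s=a$. Consider the run against $V_{\bG,a}$ with this fixed $a$ and an unconditioned Gaussian $\bG$, extending the algorithm arbitrarily to inadmissible inputs. It agrees with the true run when $\bG\in\Omega$ and $s\in J_a$.

In this run, each functional is determined by the earlier answers. By induction, the law of $\bG$ given the first $bk$ answers is $\gamma_\cA$, where $\cA$ is the affine space consistent with them. Its direction is $\cL_{bk}$, which has codimension less than $4k^2$. Applying Lemma \ref{lem:gap} conditionally gives
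\[
\mathbb P(\mathcal B_b,\ \hat s=a)\le p^{-k}|J_a| .
\]
The intervals $J_a$ have total length at most $2$. Summing over $a$ and $b$, some $\mathcal B_b$ occurs with probability at most $8kp^{-k}$.

Suppose that $\bG\in\Omega$ and no $\mathcal B_b$ occurs. On the full space $\cL_0$, the adjoint of $\bE\mapsto\bE v$ is $w\mapsto(wv^T+vw^T)/2$. All its singular values are at least $\|v\|/\sqrt2\ge\theta_0$. If $\rho_{2k}(\cL_{bk},v)\ge\theta_b$, then interlacing over the next $k$ queries and the failure of $\mathcal B_b$ give
\[
\rho_{2k}(\cL_{(b+1)k},v)\ge\rho_{3k}(\cL_{bk},v)>\theta_{b+1}.
\]
By induction, $\rho_1(\cL_{4k^2},v)\ge\rho_{2k}(\cL_{4k^2},v)\ge\theta_{4k}$. The probability in \eqref{eq:success} is therefore at most $8kp^{-k}$, a contradiction for large $d$.
\end{proof}

\end{document}
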